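# Solving Hidden Monotone Variational Inequalities with an Optimal Number of Surrogate Descents

Claude

*Autonomous unpublished manuscript*

## Abstract

Surrogate methods solve a variational inequality (VI) over the outputs of a model by partially minimizing a sequence of regression losses. Consider an $L$-Lipschitz, $\mu$-strongly monotone operator, and let $\kappa=L/\mu$. D'Orazio et al. (2025) proved that $O(\kappa^2\log(1/\varepsilon))$ surrogates suffice under three conditions: each excess loss is multiplied by at most $\alpha^2$ with $\alpha\le 1/(2\kappa)$, the set of outputs is convex, and the solution lies in its relative interior. We change only the regression target and show that $O(\kappa\log(1/\varepsilon))$ surrogates suffice with $\alpha=1/2$, wherever the solution lies. For arbitrary $\alpha<1$, the method uses $O\big(\frac{\kappa}{1-\alpha^2}\log\frac1\varepsilon\big)$ descents, and we prove a matching lower bound for all deterministic methods. The analysis also covers merely monotone and stochastic operators. Finally, we show that convexity can be weakened to star-shapedness at a logarithmic cost, and that without any geometric assumption exponentially many operator evaluations can be necessary.

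## 1 Introduction

Min-max training and temporal difference learning are equilibrium problems. They are rarely monotone in the parameters of a model, but they are often monotone in its predictions. For a model $g:\mathbb R^p\to\mathbb R^n$ and an operator $F$ on predictions, the task is to

$$\text{find } z_*\in\mathcal Z \text{ with } \langle F(z_*),z-z_*\rangle\ge0\ \text{ for all } z\in\mathcal Z:=\operatorname{cl}\{g(\theta):\theta\in\mathbb R^p\}.\tag{1}$$

Exact projection onto $\mathcal Z$ is usually unavailable. One can instead choose a target $u$ and run an optimizer on $\frac12\|g(\theta)-u\|^2$. A run that multiplies the excess loss by at most $\alpha^2$ is called an *$\alpha$-descent*.

D'Orazio et al. (2025) introduced this condition and used the target $z_t-\eta F(z_t)$, where $z_t=g(\theta_t)$. Their main result (Theorem 3.2 there) assumes that $\mathcal Z$ is convex and that $z_*$ lies in its relative interior. It gives linear convergence for $\alpha<1/\kappa$, with contraction factor $1-1/(5\kappa^2)$ when $\alpha\le1/(2\kappa)$. Poor conditioning therefore raises both the number of surrogates and the accuracy required on each.

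We determine how many descents are needed. Algorithm 1 adds two terms to the target: the residual left by the previous regression, and a doubled optimistic correction. It stores two more vectors and still evaluates $F$ once per iteration.

> **Algorithm 1: $\alpha$-descent with residual feedback**
>
> **Input:** parameters $\theta_1$, step size $\eta>0$, discount $\gamma\in[0,1)$, integer $m\ge1$.
>
> Set $u_0=z_1=g(\theta_1)$.
>
> **For** $t=1,2,\dots$
>
> 1. Evaluate $G_t=F(z_t)$. If $t=1$, set $G_0=G_1$.
> 2. Set $u_t=z_t-\eta G_t+(1-\gamma)\big[(u_{t-1}-z_t)-2\eta(G_t-G_{t-1})\big]$.
> 3. Starting from $\theta_t$, apply $m$ successive $\alpha$-descents to $\frac12\|g(\theta)-u_t\|^2$. Call the result $\theta_{t+1}$ and set $z_{t+1}=g(\theta_{t+1})$.

Our contributions are the following.

- **An optimal rate at constant inner accuracy.** With one $\frac12$-descent per iteration, Algorithm 1 converges at rate $1-1/(6\kappa+2)$, including to solutions on the boundary (Theorem 3.2).
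- **A matching lower bound.** For every $\alpha<1$, the deterministic complexity is $\Theta\big(\frac{\kappa}{1-\alpha^2}\log\frac1\varepsilon\big)$ descents (Theorem 3.3).
- **Monotone and stochastic operators.** The same inner accuracy gives an $O(1/T)$ gap without strong monotonicity (Proposition 3.4), and a stochastic guarantee with constraints (Theorem 3.5).
- **Non-convex prediction sets.** D'Orazio et al. (2025) left the relaxation of convexity open. Star-shapedness about $z_*$ suffices (Theorem 4.1), whereas the problem on a sphere is exponentially hard (Proposition 4.2).

## 2 Background and Related Work

**Notation.** Norms are Euclidean, $\operatorname{ri}$ denotes relative interior, and $\delta=1-\alpha^2$. For a target $u\in\mathbb R^n$, the excess loss of $z\in\mathcal Z$ is

$$D_u(z)=\tfrac12\|z-u\|^2-\min_{y\in\mathcal Z}\tfrac12\|y-u\|^2 .$$

Since $\mathcal Z$ is the closure of the range of $g$, the minimum equals the infimum of the regression loss over $\theta$.

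**Definition 2.1** ($\alpha$-descent; D'Orazio et al., 2025). Let $\alpha\in[0,1)$. An $\alpha$-descent from $\theta$ with target $u$ returns any $\theta^+$ such that $D_u(g(\theta^+))\le\alpha^2D_u(g(\theta))$.

Chaining $m$ descents on the same target gives an $\alpha^m$-descent. Let $m_\alpha$ be the least positive integer with $\alpha^{m_\alpha}\le\frac12$. Then $m_\alpha=1$ for $\alpha\le\frac12$. In general $m_\alpha\le3/\delta$, because $\alpha^{2m}\le e^{-m\delta}$.

**Surrogate losses.** Johnson and Zhang (2020), Vaswani et al. (2021) and Lavington et al. (2023) developed surrogate losses for scalar objectives. For VIs with linear models, D'Orazio et al. (2026) analyze the target $z_t-\eta F(z_t)$ with any number of inner gradient steps. Their outer complexity still grows as $\kappa^2$, and they show that this is tight for that method.

**Relative errors.** When $\mathcal Z=\mathbb R^n$, an $\alpha$-descent is a step with relative error $\alpha$. In that setting, Vasin et al. (2025) show that gradient descent-ascent can lose linear convergence once $\alpha\ge1/\kappa$, so a larger threshold requires a different target. They also show that extragradient keeps its $O(\kappa\log(1/\varepsilon))$ complexity when $\alpha\lesssim\kappa^{-1/2}$. Díaz Millán et al. (2023) study extragradient with feasible inexact projections under a different error test.

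The table compares the resulting costs. It omits constants and a common factor $\log(1/\varepsilon)$. Earlier methods are allowed to chain descents until they meet their thresholds.

| Result | Prediction set | Evaluations of $F$ | $\alpha$-descents |
|---|---|---|---|
| D'Orazio et al. (2025) | convex, $z_*\in\operatorname{ri}\mathcal Z$ | $\kappa^2$ | $\kappa^2\log(2\kappa)/\delta$ |
| Vasin et al. (2025) | $\mathbb R^n$ | $\kappa$ | $\kappa\log(2\kappa)/\delta$ |
| **Theorem 3.2** | convex | $\kappa$ | $\kappa/\delta$ |
| **Theorem 3.3** (lower bound) | $\mathbb R^n$ | $\kappa$ | $\kappa/\delta$ |
| **Theorem 4.1** | star-shaped about $z_*$ | $\kappa$ | $\kappa\log(2\kappa)/\delta$ |

**Optimism and error feedback.** The ingredients of Algorithm 1 have precedents. With exact projections it is a form of geometrically weighted dual averaging (Nesterov and Scrimali, 2011) with an optimistic correction (Popov, 1980; Rakhlin and Sridharan, 2013). Mokhtari et al. (2020) give that correction its own coefficient.

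Carrying a residual forward is error feedback (Seide et al., 2014). It has been applied to compressed iterates (Gruntkowska et al., 2023) and to VIs (Beznosikov et al., 2022). Gao et al. (2025) combine it with dual averaging for composite minimization, using exact proximal steps. For distributed minimization, He et al. (2023) chain compressors and prove lower bounds in which compression and conditioning multiply.

In compression, the error is observed. Here the residual $u_{t-1}-z_t$ mixes the optimizer's error with the displacement from $\mathcal Z$ to the target, and only their sum is observed. Our analysis works directly with excess losses and never separates the two.

## 3 Convergence Analysis with Residual Feedback

**Assumption 3.1.** The operator $F$ is $L$-Lipschitz on $\mathcal Z$, and (1) has a solution $z_*$. For some $\mu\in(0,L]$,

$$\langle F(z),z-z_*\rangle\ge\mu\|z-z_*\|^2\qquad\text{for all }z\in\mathcal Z.$$

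The last inequality holds whenever $F$ is $\mu$-strongly monotone. We measure the initial error by

$$R^2=\|z_1-z_*\|^2+\tfrac1L\langle F(z_*),z_1-z_*\rangle .$$

If $\mathcal Z$ is convex and $z_*\in\operatorname{ri}\mathcal Z$, the segment from $z_1$ to $z_*$ extends beyond $z_*$ within $\mathcal Z$. Then (1) forces the second term to vanish, and $R=\|z_1-z_*\|$.

The results of this section are proved in Appendix A.

### 3.1 Upper and lower bounds in the deterministic case

**Convergence for every $\alpha<1$.**

**Theorem 3.2.** *Let Assumption 3.1 hold, let $\mathcal Z$ be convex, and let $\alpha\in[0,1)$. Run Algorithm 1 with $m=m_\alpha$, $\eta=\frac1{12L}$ and $\gamma=\frac1{6\kappa+2}$. Then, for all $t\ge0$,*

$$\|z_{t+1}-z_*\|^2\le3\Big(1-\frac1{6\kappa+2}\Big)^tR^2 .$$

*In particular, for $\varepsilon\in(0,1)$, squared error $\varepsilon R^2$ is reached with $T=\lceil(6\kappa+2)\ln(3/\varepsilon)\rceil$ evaluations of $F$ and at most $3T/(1-\alpha^2)$ descents.*

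This contraction factor is smaller than $1-1/(5\kappa^2)$ for all $\kappa\ge3/2$. The key step is Lemma A.2. There, the doubled correction makes the inner optimizer enter only through the quantity

$$4D_{u_t}(z_{t+1})-D_{u_t}(z_t),$$

which is nonpositive after a $\frac12$-descent. Strong monotonicity is not used to absorb the inner error, so the required accuracy does not depend on $\kappa$.

As an example, let $g$ be linear, and let $\kappa_{\rm in}$ be the squared ratio of its largest and smallest nonzero singular values. One gradient step with the standard step size is an $\alpha$-descent with $\alpha=1-1/\kappa_{\rm in}$. Algorithm 1 then needs $O(\kappa\,\kappa_{\rm in}\log(1/\varepsilon))$ gradient steps. The corresponding factor in D'Orazio et al. (2026) is $\kappa^2\kappa_{\rm in}$.

**No choice of targets does better.** A method that changes its target after every weak descent might hope to pay $\kappa+1/\delta$ in place of $\kappa/\delta$. We rule this out, even when $g$ is the identity on $\mathbb R^n$.

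A *deterministic surrogate method* starts at $z_1=0$ and is given $F(z_1)$. In each call it chooses a target in $\mathbb R^n$ and a starting point among the points produced so far. It receives the output of an $\alpha$-descent and the exact value of $F$ there. After $N$ calls it returns any $\hat z\in\mathbb R^n$. All its choices may be arbitrary functions of $L,\mu,\alpha$ and its past observations.

**Theorem 3.3.** *Let $0<\mu<L$, $\alpha\in[0,1)$ and $n\ge2N+\lceil\kappa\rceil+2$. For every deterministic surrogate method with $N$ calls, there are an affine, $L$-Lipschitz, $\mu$-strongly monotone $F$ on $\mathbb R^n$ and valid $\alpha$-descent outputs such that $z_*\ne z_1$ and*

$$\|\hat z-z_*\|^2\ge\frac12\Big(\frac{\kappa-1}{\kappa+1}\Big)^{2+2(1-\alpha^2)N}\|z_1-z_*\|^2 .$$

*Hence guaranteeing squared error $\varepsilon R^2$ in every dimension requires*

$$N\ge\frac1{1-\alpha^2}\Big(\frac{\kappa-1}{4}\ln\frac1{2\varepsilon}-1\Big).$$

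For $\kappa\ge2$ and $\varepsilon\le10^{-4}$, Theorems 3.2 and 3.3 match up to an absolute constant, uniformly in $\alpha$. When $\alpha=0$, a call is an evaluation of $F$ at an arbitrary point, and we recover the known $\Omega(\kappa\log(1/\varepsilon))$ bound on evaluations (see Zhang et al., 2022). Algorithm 1 is thus optimal in both resources at once.

**Without strong monotonicity.** Since the inner accuracy does not involve $\mu$, the method also applies to merely monotone operators.

**Proposition 3.4.** *Let $\mathcal Z$ be convex and let $F$ be monotone and $L$-Lipschitz on $\mathcal Z$. Run Algorithm 1 with $m=m_\alpha$, $\eta=\frac1{12L}$ and $\gamma=0$. For $T\ge1$, put $\bar z_T=\frac{1}{T+1}\big(\sum_{t=2}^Tz_t+2z_{T+1}\big)\in\mathcal Z$. Then, for every $y\in\mathcal Z$,*

$$\langle F(y),\bar z_T-y\rangle\le\frac{6L\|z_1-y\|^2+\langle F(z_1),z_1-y\rangle}{T+1}.$$

### 3.2 Constrained stochastic case

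Now suppose that step 1 returns $G_t=F(z_t)+\xi_t$. Conditionally on the past, including $z_t$, assume that $\xi_t$ has mean zero and second moment at most $\sigma^2$. The optimizer may also be random. We require only that each descent satisfy Definition 2.1 in expectation, conditionally on everything preceding it.

**Theorem 3.5.** *Let Assumption 3.1 hold, let $\mathcal Z$ be convex, and let $\alpha\in[0,1)$. With $m=m_\alpha$, $0<\eta\le\frac1{17L}$ and $\gamma=\frac{2\eta\mu}{1+4\eta\mu}$,*

$$\mathbb E\|z_{t+1}-z_*\|^2\le3(1-\gamma)^tR^2+\frac{250\,\eta\sigma^2}{\mu}.$$

The stochastic theorem of D'Orazio et al. (2025) requires $\mathcal Z=\mathbb R^n$ and $\alpha^2<\eta\mu$, so a smaller noise floor demands a more accurate inner loop. Here the floor tends to zero with $\eta$ at fixed inner accuracy. The noise assumptions differ: they use expected co-coercivity, and we use bounded variance.

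## 4 Non-Convex Prediction Sets

We call $\mathcal Z$ *star-shaped about $z_*$* if it contains the segment from each of its points to $z_*$. Any union of convex sets containing $z_*$ has this property. On such sets we use the forward-reflected target of Malitsky and Tam (2020). The results of this section are proved in Appendix B.

**Theorem 4.1.** *Let Assumption 3.1 hold and let $\mathcal Z$ be star-shaped about $z_*$. Replace step 2 of Algorithm 1 by $u_t=z_t-\eta(2G_t-G_{t-1})$ with $\eta=\frac1{4L}$. Choose $m$ so that $\alpha^m\le\frac1{32\kappa}$. Then*

$$\|z_{t+1}-z_*\|^2\le\frac32\Big(1-\frac1{16\kappa}\Big)^tR^2 .$$

Some geometric assumption is necessary when $F$ is available only at realizable predictions. Consider the unit sphere, which is the range of a smooth model through spherical coordinates.

**Proposition 4.2.** *Let $\mathcal Z$ be the unit sphere in $\mathbb R^n$, $n\ge2$. There are operators $(F_w)_{w\in\mathcal Z}$, each $\frac15$-strongly monotone and $\frac{33}{31}$-Lipschitz on $\mathcal Z$ with $F_w(w)=0$, that have the following property. Let $w$ be uniform on $\mathcal Z$. Any possibly randomized method that evaluates $F_w$ at $N$ points of $\mathcal Z$ returns a point within distance $\frac12$ of the solution $w$ with probability at most $(N+1)e^{-n/64}$. This holds even if the method knows $\mathcal Z$ and can project onto it exactly.*

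## 5 Conclusion

On convex prediction sets, the dimension-free deterministic complexity of a hidden strongly monotone VI is $\Theta\big(\frac{\kappa}{1-\alpha^2}\log\frac1\varepsilon\big)$ descents. A change of regression target attains it, with no assumption on the location of the solution. We have not determined whether the extra factor $\log(2\kappa)$ on star-shaped sets is necessary, and Theorem 3.3 does not cover randomized methods. As in earlier work, the upper bounds presuppose an optimizer that delivers $\alpha$-descents.

## A Proofs

**Lemma A.1.** *If $\mathcal Z$ is convex, then $D_u(x)+2D_u(x')\ge\frac13\|x-x'\|^2$ for all $u\in\mathbb R^n$ and $x,x'\in\mathcal Z$.*

*Proof.* Let $\pi$ be the projection of $u$ onto $\mathcal Z$. Then

$$D_u(x)=\tfrac12\|x-\pi\|^2+\langle\pi-u,x-\pi\rangle\ge\tfrac12\|x-\pi\|^2,$$

and likewise for $x'$. The claim follows from the triangle inequality and $(a+b)^2\le3(\frac12a^2+b^2)$. ∎

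For the upper bounds, fix $y\in\mathcal Z$, set $z_0=z_1$, and write

$$\rho=1-\gamma,\qquad D_t=D_{u_t},\qquad x_t=z_t-y,\qquad d_t=z_{t+1}-z_t .$$

For $t\ge0$, define the potential

$$\Phi_t=D_t(y)+2D_t(z_{t+1})+2\eta\langle G_t,x_{t+1}\rangle+\tfrac16\|d_t\|^2 .$$

Since $u_0=z_1\in\mathcal Z$, $G_0=G_1$ and $d_0=0$,

$$\Phi_0=\tfrac12\|x_1\|^2+2\eta\langle G_1,x_1\rangle.\tag{2}$$

The next two lemmas hold for arbitrary vectors $G_t$ and arbitrary points $z_t\in\mathcal Z$, with $u_t$ defined by step 2.

**Lemma A.2.** *If $\mathcal Z$ is convex, then for $t\ge1$,*

$$\begin{aligned}\Phi_t-\rho\Phi_{t-1}\le{}&\big[4D_t(z_{t+1})-D_t(z_t)\big]\\&+\rho\big[24\eta^2\|G_t-G_{t-1}\|^2-\tfrac16\|d_{t-1}\|^2\big]\\&+\big[\tfrac\gamma2\|x_t\|^2-(1-2\gamma)\eta\langle G_t,x_t\rangle\big].\end{aligned}\tag{3}$$

*Proof.* Put $H_t=\eta G_t+2\rho\eta(G_t-G_{t-1})$. Step 2 reads $z_t-u_t=\rho(z_t-u_{t-1})+H_t$. For any target $u$ and any $x\in\mathcal Z$,

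$$D_u(x)-D_u(z_t)=\tfrac12\|x-z_t\|^2+\langle z_t-u,x-z_t\rangle .$$

Applying this to $u_t$ and $u_{t-1}$ gives

$$D_t(x)-D_t(z_t)=\rho\big[D_{t-1}(x)-D_{t-1}(z_t)\big]+\tfrac\gamma2\|x-z_t\|^2+\langle H_t,x-z_t\rangle .$$

Take this identity at $x=y$ and subtract twice the identity at $x=z_{t+1}$:

$$\begin{aligned}D_t(y)-2D_t(z_{t+1})+D_t(z_t)={}&\rho\big[D_{t-1}(y)-2D_{t-1}(z_{t+1})+D_{t-1}(z_t)\big]\\&+\tfrac\gamma2\|x_t\|^2-\gamma\|d_t\|^2-\langle H_t,x_t+2d_t\rangle .\end{aligned}$$

Since $x_{t+1}=x_t+d_t$ and $2\rho-1=1-2\gamma$,

$$\begin{aligned}\langle H_t,x_t+2d_t\rangle={}&2\eta\langle G_t,x_{t+1}\rangle-2\rho\eta\langle G_{t-1},x_t\rangle\\&+(1-2\gamma)\eta\langle G_t,x_t\rangle+4\rho\eta\langle G_t-G_{t-1},d_t\rangle .\end{aligned}$$

Substituting and collecting the terms of $\Phi_t$ and $\Phi_{t-1}$ yields the identity

$$\begin{aligned}\Phi_t-\rho\Phi_{t-1}={}&4D_t(z_{t+1})-D_t(z_t)+\tfrac\gamma2\|x_t\|^2-(1-2\gamma)\eta\langle G_t,x_t\rangle\\&-\rho\big[D_{t-1}(z_t)+2D_{t-1}(z_{t+1})\big]-4\rho\eta\langle G_t-G_{t-1},d_t\rangle\\&+(\tfrac16-\gamma)\|d_t\|^2-\tfrac\rho6\|d_{t-1}\|^2 .\end{aligned}$$

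By Lemma A.1, the bracket is at least $\frac13\|d_t\|^2$. By Young's inequality,

$$-4\eta\langle G_t-G_{t-1},d_t\rangle\le24\eta^2\|G_t-G_{t-1}\|^2+\tfrac16\|d_t\|^2 .$$

The total coefficient of $\|d_t\|^2$ is then $-\frac\rho3+\frac\rho6+\frac16-\gamma=-\frac{5\gamma}6\le0$. This proves (3). ∎

**Lemma A.3.** *Let $\mathcal Z$ be convex, let $F$ be $L$-Lipschitz, and let $\eta\le\frac1{12L}$. Then for $t\ge0$,*

$$\Phi_t\ge\tfrac14\|x_{t+1}\|^2+2\eta\langle F(z_{t+1}),x_{t+1}\rangle-24\eta^2\|G_t-F(z_t)\|^2 .$$

*Proof.* Lemma A.1 gives $D_t(y)+2D_t(z_{t+1})\ge\frac13\|x_{t+1}\|^2$. Moreover,

$$2\eta\langle F(z_t)-F(z_{t+1}),x_{t+1}\rangle\ge-\tfrac16\|d_t\|\,\|x_{t+1}\|\ge-\tfrac16\|d_t\|^2-\tfrac1{24}\|x_{t+1}\|^2,$$

$$2\eta\langle G_t-F(z_t),x_{t+1}\rangle\ge-24\eta^2\|G_t-F(z_t)\|^2-\tfrac1{24}\|x_{t+1}\|^2 .$$

Insert these three bounds into the definition of $\Phi_t$. ∎

**Proof of Theorem 3.2.** Take $y=z_*$. We show that each bracket in (3) is nonpositive.

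- The first is nonpositive because $\alpha^{2m}\le\frac14$.
- The second is nonpositive because $\|G_t-G_{t-1}\|\le L\|d_{t-1}\|$ and $24\eta^2L^2=\frac16$.
- The parameters satisfy $\gamma=\frac{2\eta\mu}{1+4\eta\mu}$, so $(1-2\gamma)\eta\mu=\frac\gamma2$. The third is then nonpositive by Assumption 3.1.

Thus $\Phi_t\le\rho^t\Phi_0$. We have $\langle F(z_1),x_1\rangle\le L\|x_1\|^2+\langle F(z_*),x_1\rangle=LR^2$ and $\|x_1\|^2\le R^2$. Hence (2) gives

$$\Phi_0\le(\tfrac12+2\eta L)R^2\le\tfrac23R^2.\tag{4}$$

Lemma A.3 and Assumption 3.1 now give $\|x_{t+1}\|^2\le4\Phi_t\le3\rho^tR^2$. The counts follow from $\rho^T\le e^{-\gamma T}$ and $m_\alpha\le3/\delta$. ∎

**Proof of Theorem 3.3.** We build a linear operator in response to the queries, as in the resisting-oracle method of Nemirovsky (1992). In addition, the optimizer tilts each requested direction towards a fresh one. Set

$$q=\frac{\kappa-1}{\kappa+1}\in(0,1),\qquad F(z)=\frac{L+\mu}2\,(z-qUz-b).$$

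Here $b$ is a fixed unit vector, and the linear map $U$ will be constructed with $\|U\|\le1$. Every such $F$ is $L$-Lipschitz and $\mu$-strongly monotone. Its zero satisfies $(I-qU)z_*=b$, so $z_*\neq0$.

*Step 1: answering the calls.* We construct two orthonormal sequences $(h_t)$ and $(k_t)$ and commit to $Uh_t=k_t$. Let $V_t=\operatorname{span}(h_1,\dots,h_t)$ and $V_0=\{0\}$. Before call $t$, all points produced so far will lie in $V_{t-1}$.

Write the target of call $t$ as $u=v+\lambda e_t$, where $v\in V_{t-1}$, $\lambda\ge0$, and $e_t\perp V_{t-1}$ is a unit vector. Choose orthonormal vectors $f_t,k_t$ that are orthogonal to $b$, to $e_t$, and to all $h_i,k_i$ with $i<t$. This is possible because $n\ge2t+2$. Set

$$h_t=\sqrt\delta\,e_t+\alpha f_t ,$$

a unit vector orthogonal to $V_{t-1}$. Return the orthogonal projection $z_{t+1}$ of $u$ onto $V_t$. For every starting point $z\in V_{t-1}$,

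$$\|z_{t+1}-u\|^2=\lambda^2(1-\delta)=\alpha^2\lambda^2\le\alpha^2\|z-u\|^2 .$$

So the answer is a valid $\alpha$-descent. The commitments made so far determine $F$ on $V_t$, and we return $F(z_{t+1})$.

*Step 2: a residual that decays slowly.* Define

$$r_0=b,\qquad c_t=\langle r_{t-1},h_t\rangle,\qquad r_t=r_{t-1}-c_th_t+qc_tk_t .$$

The vector $r_{t-1}$ lies in the span of $b$ and the $h_i,k_i$ with $i<t$. It is therefore orthogonal to $f_t$ and $k_t$. Also $k_t\perp V_t$, so induction gives $r_t\perp V_t$. These orthogonality relations imply

$$\|r_t\|^2=\|r_{t-1}\|^2-(1-q^2)c_t^2,\qquad c_t^2=\delta\langle r_{t-1},e_t\rangle^2\le\delta\|r_{t-1}\|^2 .$$

Summing the first identity, and using $1-\delta+\delta q^2\ge q^{2\delta}$ (weighted AM–GM), we obtain

$$(1-q^2)\sum_{t=1}^Nc_t^2+\|r_N\|^2=1,\qquad\|r_N\|^2\ge q^{2\delta N}>0.\tag{5}$$

*Step 3: completing the operator.* Let $\hat z$ be the output. Put $J=\lceil\kappa\rceil$ and $w_0=r_N/\|r_N\|$. Since $n\ge2N+J+2$, we can choose orthonormal $w_1,\dots,w_J$ that are orthogonal to $b$, to $\hat z$, and to all $h_t,k_t$. The two families

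$$(h_1,\dots,h_N,w_0,\dots,w_{J-1})\qquad\text{and}\qquad(k_1,\dots,k_N,w_1,\dots,w_J)$$

are each orthonormal. Let $U$ map the first to the second, term by term, and vanish on the orthogonal complement of the first. Then $\|U\|\le1$ and $Uw_J=0$. This $U$ agrees with every answer given, so the method does output $\hat z$ on the resulting instance.

By construction, $(I-qU)\sum_tc_th_t=b-r_N$ and $(I-qU)\sum_{j=0}^Jq^jw_j=w_0$. Hence

$$z_*=\sum_{t=1}^Nc_th_t+\|r_N\|\sum_{j=0}^Jq^jw_j .$$

This is an orthogonal expansion, so (5) gives $\|z_*\|^2\le1/(1-q^2)$. Since $\hat z$ is orthogonal to $w_1,\dots,w_J$,

$$\|\hat z-z_*\|^2\ge\|r_N\|^2\,\frac{q^2(1-q^{2J})}{1-q^2}\ge(1-q^{2J})\,q^{2+2\delta N}\|z_*\|^2 .$$

Finally, $q^{2J}\le e^{-4\kappa/(\kappa+1)}\le e^{-2}<\frac12$, which proves the first claim. The bound on $N$ follows from $\ln(1/q)\le2/(\kappa-1)$. ∎

**Proof of Proposition 3.4.** Fix $y\in\mathcal Z$ and put $a_t=\langle F(z_t),z_t-y\rangle$. As in the proof of Theorem 3.2, the first two brackets in (3) are nonpositive. With $\gamma=0$ this gives $\Phi_T\le\Phi_0-\eta\sum_{t=1}^Ta_t$. Lemma A.3 gives $\Phi_T\ge2\eta a_{T+1}$. Using (2) and dividing by $\eta$,

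$$\sum_{t=2}^Ta_t+2a_{T+1}\le6L\|z_1-y\|^2+a_1 .$$

By monotonicity, $a_t\ge\langle F(y),z_t-y\rangle$. Apply this on the left and divide by $T+1$. ∎

**Proof of Theorem 3.5.** Take $y=z_*$. Expected descent gives $\mathbb E\|z_{t+1}-u_t\|^2\le\mathbb E\|z_t-u_t\|^2$. By induction, $z_t$, $G_t$ and $u_t$ are square integrable, so all expectations below are finite.

The first bracket in (3) has nonpositive expectation by the tower property. So does the third, because $\mathbb E\langle\xi_t,x_t\rangle=0$ and $(1-2\gamma)\eta\mu=\frac\gamma2$.

The second bracket vanishes for $t=1$. For $t\ge2$, we have $\mathbb E\langle\xi_t,\xi_{t-1}\rangle=0$, so $\mathbb E\|\xi_t-\xi_{t-1}\|^2\le2\sigma^2$. Thus

$$24\eta^2\,\mathbb E\|G_t-G_{t-1}\|^2\le48\eta^2L^2\,\mathbb E\|d_{t-1}\|^2+96\eta^2\sigma^2 .$$

Since $48/17^2<\frac16$, it follows that $\mathbb E\Phi_t\le\rho\,\mathbb E\Phi_{t-1}+96\eta^2\sigma^2$. As in (4), $\mathbb E\Phi_0\le\frac23R^2$. Lemma A.3 and Assumption 3.1 now give

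$$\mathbb E\|x_{t+1}\|^2\le4\,\mathbb E\Phi_t+96\eta^2\sigma^2\le3\rho^tR^2+\frac{384\eta^2\sigma^2}\gamma+96\eta^2\sigma^2 .$$

Because $\frac1\gamma=\frac1{2\eta\mu}+2$, the last two terms sum to $(192+864\eta\mu)\,\eta\sigma^2/\mu$. This is at most $250\,\eta\sigma^2/\mu$, since $\eta\mu\le\frac1{17}$. ∎

## B Proofs for Non-Convex Prediction Sets

**Proof of Theorem 4.1.** Set $z_0=z_1$ and write

$$x_t=z_t-z_*,\quad d_t=z_{t+1}-z_t,\quad F_t=F(z_t),\quad\Delta_t=F_t-F_{t-1},\quad a_t=\langle F_t,x_t\rangle .$$

Let $D_t=D_{u_t}$ and $s=\frac1{8\kappa}\le\frac18$. Then $\eta\|\Delta_t\|\le\frac14\|d_{t-1}\|$ and $\eta a_t\ge2s\|x_t\|^2$. We add the term $\frac\eta2a_t$ to a potential of the type used by Malitsky and Tam (2020):

$$\Psi_t=\|x_t\|^2-2\eta\langle\Delta_t,x_t\rangle+\tfrac12\|d_{t-1}\|^2+\tfrac\eta2a_t .$$

Young's inequality gives

$$\tfrac34\|x_t\|^2+\tfrac14\|d_{t-1}\|^2+\tfrac\eta2a_t\le\Psi_t\le\tfrac54\|x_t\|^2+\tfrac34\|d_{t-1}\|^2+\tfrac\eta2a_t .\tag{6}$$

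*Step 1: the potential bounds the excess loss.* Let $y\in\mathcal Z$ and $r=\|y-z_t\|$. Since $\langle F(y),y-z_*\rangle\ge0$,

$$-\langle F_t,y-z_t\rangle\le a_t+\langle F(y)-F_t,y-z_*\rangle\le a_t+Lr(r+\|x_t\|).$$

Using $z_t-u_t=\eta(F_t+\Delta_t)$, we get

$$\begin{aligned}\tfrac12\|z_t-u_t\|^2-\tfrac12\|y-u_t\|^2&=-\tfrac12r^2-\eta\langle F_t+\Delta_t,y-z_t\rangle\\&\le\eta a_t-\tfrac14r^2+\tfrac14r\big(\|x_t\|+\|d_{t-1}\|\big)\\&\le\eta a_t+\tfrac18\big(\|x_t\|^2+\|d_{t-1}\|^2\big).\end{aligned}$$

Maximizing over $y$ and using (6) gives $D_t(z_t)\le2\Psi_t$. Since $\alpha^m\le s/4$, it follows that $D_t(z_{t+1})\le s^2\Psi_t/8$.

*Step 2: a short move towards the solution.* By star-shapedness, $z_{t+1}-sx_{t+1}\in\mathcal Z$. Therefore

$$0\le D_t(z_{t+1}-sx_{t+1})=D_t(z_{t+1})-s\langle z_{t+1}-u_t,x_{t+1}\rangle+\tfrac{s^2}2\|x_{t+1}\|^2 .$$

Together with Step 1, this gives

$$2\langle z_{t+1}-u_t,x_{t+1}\rangle\le s\|x_{t+1}\|^2+\tfrac s4\Psi_t .\tag{7}$$

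*Step 3: contraction.* We have $z_{t+1}-u_t=d_t+\eta F_{t+1}-\eta\Delta_{t+1}+\eta\Delta_t$, and

$$2\langle d_t,x_{t+1}\rangle=\|x_{t+1}\|^2-\|x_t\|^2+\|d_t\|^2,$$

$$2\eta\langle\Delta_t,x_{t+1}\rangle\ge2\eta\langle\Delta_t,x_t\rangle-\tfrac14\|d_{t-1}\|^2-\tfrac14\|d_t\|^2 .$$

Substituting into (7) and using $a_t\ge0$ yields

$$\Psi_{t+1}+\big[\tfrac{3\eta}2a_{t+1}-s\|x_{t+1}\|^2+\tfrac14\|d_t\|^2\big]\le(1+\tfrac s4)\Psi_t .$$

The bracket is at least $s\|x_{t+1}\|^2+\frac14\|d_t\|^2+\frac\eta2a_{t+1}$, which by (6) is at least $\frac{4s}5\Psi_{t+1}$. For $s\le\frac18$ we have $1+\frac s4\le(1+\frac{4s}5)(1-\frac s2)$. Hence $\Psi_{t+1}\le(1-\frac s2)\Psi_t$.

Finally, $\Psi_1=\|x_1\|^2+\frac\eta2a_1\le\frac98R^2$, and $\|x_{t+1}\|^2\le\frac43\Psi_{t+1}$ by (6). ∎

**Proof of Proposition 4.2.** Write $s_+=\max(s,0)$ and set

$$\tau=\frac1{\sqrt{32}},\qquad\varphi(s)=\frac{\big((s_+)^2-\tau^2\big)_+}{1-\tau^2},\qquad F_w(z)=z-\varphi(\langle z,w\rangle)\,w .$$

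Then $F_w(w)=0$, and $F_w(z)=z$ whenever $\langle z,w\rangle\le\tau$.

*Regularity.* Let $z,z'\in\mathcal Z$, with $s=\langle z,w\rangle\ge s'=\langle z',w\rangle$. If $s=s'$, then $F_w(z)-F_w(z')=z-z'$ and both bounds hold. Otherwise define

$$\lambda=\frac{\varphi(s)-\varphi(s')}{s-s'},\qquad\lambda_0=\frac{(s_+)^2-(s'_+)^2}{s-s'},\qquad c=\frac{s+s'}2 .$$

Then $0\le\lambda\le\frac{32}{31}\lambda_0\le\frac{64}{31}$ and $F_w(z)-F_w(z')=(I-\lambda ww^\top)(z-z')$. This gives the Lipschitz constant $\frac{33}{31}$.

The vector $\frac12(z+z')$ has norm at most one and is orthogonal to $z-z'$. Bessel's inequality for $w$ therefore gives $(s-s')^2\le(1-c^2)\|z-z'\|^2$. Hence

$$\langle F_w(z)-F_w(z'),z-z'\rangle\ge\Big(1-\tfrac{32}{31}\lambda_0(1-c^2)\Big)\|z-z'\|^2 .$$

Since $1-\frac{32}{31}\cdot0.77>\frac15$, it suffices to show $\lambda_0(1-c^2)\le0.77$. There are three cases.

- If $s\le0$, then $\lambda_0=0$.
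- If $s'\ge0$, then $\lambda_0(1-c^2)=2c(1-c^2)\le\frac4{3\sqrt3}<0.77$.
- If $s'<0<s$, then $(s-s')-s^2(2-s-s')=s(1-s)^2-s'(1-s^2)\ge0$. This says that $\lambda_0(1-c)\le\frac12$. As $c\le\frac12$, we get $\lambda_0(1-c^2)\le\frac34$.

*Hardness.* We use the spherical cap bound (Ball, 1997, Lemma 2.2): for a fixed unit vector $y$ and $w$ uniform on the sphere,

$$\Pr\big(\langle y,w\rangle\ge\tau\big)\le e^{-n\tau^2/2}=e^{-n/64}.$$

Fix the method's random seed and run it on the operator $z\mapsto z$. Let $y_1,\dots,y_N$ be its queries and $\hat z$ its output. None of these depends on $w$. If $\langle y_i,w\rangle\le\tau$ for all $i$, the run on $F_w$ is identical. In that case, $\|\hat z-w\|\le\frac12$ requires $\hat z\ne0$ and $\langle\hat z/\|\hat z\|,w\rangle\ge\frac{\sqrt3}2>\tau$.

Success thus requires $w$ to lie in one of at most $N+1$ fixed caps. A union bound and an average over the seed complete the proof. ∎
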